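# Active Fairness Auditing Without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who can only query a model needs a small set of queries that certifies the model's fairness. Yan and Zhang (2022) gave an oracle-efficient randomized algorithm for this task, whose query complexity is competitive with that of the best deterministic auditor. Their analysis builds a martingale, bounds its conditional variance and applies Freedman's inequality. We give a short elementary proof of the same guarantee for the same algorithm, with explicit constants. The possible runs of the algorithm's inner loop divide a unit cube into boxes, and each probability estimate follows because disjoint boxes in a unit cube have total volume at most one.

## 1 Introduction

An audit of a machine learning model should be cheap to carry out, and its guarantee should be easy to check. Yan and Zhang (2022) addressed the first requirement with an algorithm that chooses its queries adaptively. This paper addresses the second by simplifying the analysis of that algorithm.

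**Problem Formulation:** Let $\mathcal X$ be a finite domain and $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ a known hypothesis class. An auditor may ask for labels $h^*(x)$ of an unknown $h^*\in\mathcal H$. It must estimate $\mu(h^*)$ to accuracy $\epsilon>0$, where $\mu:\mathcal H\to\mathbb R$ is known.

**Property of Interest:** The motivating example is demographic parity,
$$\mu(h)=\Pr(h(x)=1\mid x_A=1)-\Pr(h(x)=1\mid x_A=0),$$
where $x_A$ is a sensitive attribute. The proof applies to every $\mu$.

**Guarantees of the Audit:** An estimate $\hat\mu$ is *$\epsilon$-manipulation-proof* if $|\hat\mu-\mu(h)|\le\epsilon$ for every $h\in\mathcal H$ that agrees with all the queried labels. Taking $h=h^*$ gives ordinary accuracy.

**Baseline: Martingale Analysis:** The main algorithmic result of Yan and Zhang is their Theorem 3.8. Its algorithm selects a point once the point's weight reaches a random threshold. Later weights depend on earlier selections, so the selections are not independent.

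Their proof (Appendix D.5) handles this dependence with indicators indexed by rounds and points, two filtrations and a centered martingale. It bounds the conditional variance using the memorylessness of the thresholds, and then invokes the inequality of Freedman (1975).

**Our Contributions:** We reprove Theorem 3.8 from the definitions, without using any cited result.

- We replace the whole martingale analysis by one observation. The random choices that lead to a given run form a box, and these boxes stay disjoint when every coordinate is squared. The tail bound then follows from $b^2-a^2=(b-a)(a+b)$.
- The same boxes show that the algorithm halts with high probability. This needs an argument, because the inner loop can get stuck with positive probability. The original proof does not treat that event.

### 1.1 Additional Notations

We write $h(T)=f(T)$ when $h$ and $f$ agree on $T\subseteq\mathcal X$. For $V\subseteq\mathcal H$, let
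$$V(f,T)=\{h\in V:h(T)=f(T)\},\qquad V_x^y=\{h\in V:h(x)=y\}.$$
Let $\operatorname{diam}_\mu(V)=\max_{h,h'\in V}(\mu(h)-\mu(h'))$, with $\operatorname{diam}_\mu(\emptyset)=0$. For weights $w$ on $\mathcal X$, put $w(A)=\sum_{x\in A}w(x)$. A *box* is a product of intervals, and $\operatorname{vol}$ denotes volume.

## 2 Related Work

**Fairness Auditing:** The problem, the algorithm and the theorem are due to Yan and Zhang (2022). Subsequent work studies manipulation-proofness for high-capacity classes (Godinot et al., 2024) and auditing under model updates (Ajarra and Basu, 2026). We know of no other proof of the theorem considered here.

**Active Learning and Teaching:** Querying a specifying set for a learner's current guess is a technique from exact learning (Hegedűs, 1995; see also Hanneke, 2007). Yan and Zhang adapted it to auditing. We keep their reduction, and include short proofs of its steps.

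**Online Set Cover:** The inner loop comes from the black-box teaching algorithm of Dasgupta et al. (2019), which builds on Alon et al. (2009) and was refined by Cicalese et al. (2020). Our count of weight doublings is that of Dasgupta et al. So is the choice of exponential thresholds, which makes a heavy set unlikely to be missed. They bound the expected number of selected points, whereas the auditing theorem needs a tail bound. Borst et al. (2024) study the dependence that arises in threshold rounding against a semi-adaptive adversary, and use martingales to control it.

**Decision Trees and Change of Measure:** Both of our tools are classical. The partition into boxes is the rectangle property of decision trees and communication protocols (Kushilevitz and Nisan, 1997). Squaring the coordinates amounts to comparing exponential thresholds of rates $\lambda$ and $2\lambda$, a likelihood-ratio argument in the spirit of Wald (1947). Our contribution is to use them in place of the probabilistic part of the earlier proof.

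## 3 Manipulation-Proof Algorithms

### 3.1 The Deterministic Benchmark

Query complexity is measured against
$$
\mathrm{Cost}(V)=
\begin{cases}
0,&\operatorname{diam}_\mu(V)\le2\epsilon,\\
1+\min_x\max_y\mathrm{Cost}(V_x^y),&\text{otherwise.}
\end{cases}
$$
The minimum may be restricted to points on which members of $V$ disagree, so the recursion is well founded.

This is the optimal budget of a deterministic auditor. No query is needed exactly when one number is within $\epsilon$ of all the values $\mu(h)$, $h\in V$. Otherwise, an auditor consists of a first query $x$ and an auditor for each $V_x^y$. The optimal budget therefore obeys the same recursion.

### 3.2 The Oracle-Efficient Algorithm and Its Guarantee

The algorithm uses two oracles.

**Definition 3.1.** An *online learning oracle* $\mathcal O$ with mistake bound $M\ge1$ maintains a classifier $\hat h$, possibly outside $\mathcal H$. On any sequence of examples labeled by a member of $\mathcal H$, its current classifier mislabels the next example at most $M$ times.

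**Definition 3.2.** A *constrained ERM oracle* minimizes empirical error on one labeled dataset, over the members of $\mathcal H$ that fit a second dataset exactly.

For demographic parity, both $\mu$ and $-\mu$ are weighted classification errors up to additive constants. The second oracle can therefore maximize and minimize $\mu$ over $\mathcal H(\hat h,T)$, and this is its only role.

Fix $\delta\in(0,1)$ and set
$$\eta=\frac{\delta}{|\mathcal H|^2M},\qquad \lambda=\ln\frac1\eta,\qquad W=1+\mathrm{Cost}(\mathcal H)\log_2(2|\mathcal X|).$$
The quantity $W$ appears only in the analysis.

**Algorithm 1** (Algorithm 3 of Yan and Zhang, 2022).

```
 1  S ← ∅
 2  repeat                                             // outer loop
 3      ĥ ← O(S);  T ← ∅;  w(x) ← 1/|X| for all x
 4      draw independent exponential thresholds τ_x of rate λ
 5      repeat                                         // inner loop
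 6          h₁, h₂ ← a maximizer and a minimizer of μ on H(ĥ,T)
 7          if μ(h₁) − μ(h₂) ≤ 2ε, exit the inner loop
 8          Δ ← Δ(h₁,h₂) := {x : h₁(x) ≠ ĥ(x) or h₂(x) ≠ ĥ(x)}
 9          while w(Δ) ≤ 1
10              double w(x) for every x in Δ
11              T ← {x : w(x) ≥ τ_x}
12      query h* on T and add the labeled examples to S
13      if ĥ(T) = h*(T), return (μ(h₁) + μ(h₂))/2
```

We make explicit three conventions that the original leaves implicit.

- The inner loop also exits if $\mathcal H(\hat h,T)$ is empty. The test in line 13 then fails.
- When that test fails, a counterexample to $\hat h$ is passed to $\mathcal O$ first. Each failure thus counts as a mistake.
- The oracles do not read the thresholds. Their answers may depend arbitrarily on earlier calls. If they use randomness of their own, we condition on it.

**Theorem 3.3.** *With probability at least $1-\delta$, Algorithm 1 halts after at most*
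$$(M+1)\,\bigl(2+\mathrm{Cost}(\mathcal H)\log_2(2|\mathcal X|)\bigr)\,\log_2\frac{|\mathcal H|^2M}{\delta}$$
*label queries. Whenever it halts, its output $\hat\mu$ is $\epsilon$-manipulation-proof, and in particular $|\hat\mu-\mu(h^*)|\le\epsilon$. If $\mathrm{Cost}(\mathcal H)=0$, it makes no queries.*

For $|\mathcal X|\ge2$, the number of queries is therefore
$$O\Bigl(\mathrm{Cost}(\mathcal H)\,M\log\frac{|\mathcal H|M}{\delta}\,\log|\mathcal X|\Bigr),$$
which is Theorem 3.8 of Yan and Zhang.

The complete proof is in Appendix A. An outer iteration can go wrong in two ways: $T$ may become too large, or the inner loop may get stuck on a heavy set $\Delta$ that $T$ misses. Each event is a union of disjoint boxes in a unit cube. Boxes of the first kind grow by a factor of at least $1/\eta$ when the coordinates are squared. For a fixed $\Delta$, boxes of the second kind grow by a factor of at least $1/\eta$ when the coordinates in $\Delta$ are dropped. In both cases they remain disjoint, so their original volume is at most $\eta$.

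## 4 Conclusion

The guarantee for oracle-efficient auditing follows from a count of weight doublings and two volume comparisons. The comparisons use only that the weights increase, that their total is bounded, and that the thresholds are observed through the selected set alone. They may therefore also be useful for other adaptive threshold-rounding algorithms.

## References

Ajarra, A. and Basu, D. Auditing fairness under model updates: Fundamental complexity and property-preserving updates. arXiv:2601.05909, 2026.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

Borst, S., Eliáš, M., and Venzin, M. Stronger adversaries grow cheaper forests: Online node-weighted Steiner problems. arXiv:2410.18542, 2024.

Cicalese, F., Filho, S., Laber, E., and Molinaro, M. Teaching with limited information on the learner's behaviour. *ICML*, PMLR 119:2016–2026, 2020.

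Dasgupta, S., Hsu, D., Poulis, S., and Zhu, X. Teaching a black-box learner. *ICML*, PMLR 97:1547–1555, 2019.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

Godinot, A., Le Merrer, E., Trédan, G., Penzo, C., and Taïani, F. Under manipulations, are some AI models harder to audit? arXiv:2402.09043, 2024.

Hanneke, S. Teaching dimension and the complexity of active learning. *COLT*, 2007.

Hegedűs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Wald, A. *Sequential Analysis*. Wiley, 1947.

Yan, T. and Zhang, C. Active fairness auditing. *ICML*, 2022. arXiv:2206.08450.

## A Deferred Materials from Section 3

### A.1 Specifying Sets

**Lemma A.1.** *For every $f:\mathcal X\to\{-1,+1\}$, there is a set $K\subseteq\mathcal X$ with $|K|\le\mathrm{Cost}(\mathcal H)$ and $\operatorname{diam}_\mu(\mathcal H(f,K))\le2\epsilon$.*

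*Proof.* Start with $V=\mathcal H$. While $\mathrm{Cost}(V)>0$, choose a point $x$ attaining the minimum in the recursion and replace $V$ by $V_x^{f(x)}$. Each step lowers the cost by at least one. Let $K$ be the set of chosen points. ∎

### A.2 Proof of Theorem 3.3

**Correctness.** If line 13 returns, then $\mathcal H(\hat h,T)=\mathcal H(h^*,T)$, and this set contains every hypothesis that agrees with all the queried labels. Its $\mu$-values lie in $[\mu(h_2),\mu(h_1)]$, an interval of length at most $2\epsilon$ with midpoint $\hat\mu$.

**Label complexity.** If $\mathrm{Cost}(\mathcal H)=0$, the algorithm returns at once with $T=\emptyset$. Suppose otherwise. Each failed test in line 13 is a mistake of $\mathcal O$, so at most $M+1\le2M$ outer iterations begin. By Lemma A.2 below and a union bound, with probability at least $1-\delta$ each of them finishes with at most $(W+1)\log_2(1/\eta)$ queries. Multiplying by $M+1$ gives the stated bound. ∎

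**Lemma A.2.** *Suppose $\mathrm{Cost}(\mathcal H)\ge1$, and fix the execution up to the moment when an outer iteration draws its thresholds. With probability at least $1-\delta/(2M)$, its inner loop exits with $|T|\le(W+1)\log_2(1/\eta)$.*

*Proof.*

**Step 1: the total weight is at most $W$.** Take $K$ from Lemma A.1 with $f=\hat h$. Every set $\Delta$ formed in line 8 meets $K$, since otherwise $h_1,h_2\in\mathcal H(\hat h,K)$ although $\mu(h_1)-\mu(h_2)>2\epsilon$.

A weight starts at $1/|\mathcal X|$ and is doubled only when it is at most $1$, so it is doubled at most $\log_2(2|\mathcal X|)$ times. Hence line 10 runs at most $|K|\log_2(2|\mathcal X|)\le W-1$ times. Each execution adds $w(\Delta)\le1$ to the total weight, so $w(\mathcal X)\le W$ throughout.

**Step 2: runs are boxes.** Say that the inner loop *stalls on $\Delta$* if line 8 produces a set $\Delta$ with $w(\Delta)>1$. Follow the loop until it exits or first stalls. Every other pass executes line 10, so by Step 1 one of these two events occurs. The *run* is the list $T_1,\dots,T_r$ of sets assigned in line 11 up to that time. Here $1\le r\le W-1$, as the first pass neither exits nor stalls.

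Put $u_x=\eta^{\tau_x}=e^{-\lambda\tau_x}$, reading $u_x=0$ as $\tau_x=\infty$. Then $u$ is uniform on $[0,1]^{\mathcal X}$, so probability is volume.

Only line 11 reads $u$. Thus $T_1,\dots,T_{i-1}$ determine the weights $w_i$ used to form $T_i$, and the whole run determines how the loop ends. By induction on $i$, a given run occurs exactly when
$$u_x\ge\eta^{w_i(x)}\iff x\in T_i\qquad\text{for all }x\in\mathcal X\text{ and }i\le r.$$
Each condition confines one coordinate to an interval. The runs therefore partition the cube into finitely many boxes $B=\prod_x I_x$.

Let $T_B$ and $w_B$ be the final set and weights of the run with box $B$. Weights only increase, so a point outside $T_B$ lies in no $T_i$, and its last condition is the strongest. Hence
$$
I_x=\bigl[0,\eta^{w_B(x)}\bigr)\ \text{ if }x\notin T_B,\qquad
I_x\subseteq\bigl[\eta^{w_B(x)},1\bigr]\ \text{ if }x\in T_B. \tag{1}
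$$

**Step 3: large sets are rare.** Square every coordinate. This maps our boxes to disjoint boxes in the same cube. An interval with endpoints $a\le b$ has its length multiplied by $a+b$. By (1), this factor equals $\eta^{w_B(x)}$ for $x\notin T_B$, and is at least $2\eta^{w_B(x)}$ for $x\in T_B$. Adding the volumes of the images and using $w_B(\mathcal X)\le W$ gives
$$\sum_B\operatorname{vol}(B)\,2^{|T_B|}\,\eta^{W}\le1.$$
So the boxes with $|T_B|>(W+1)\log_2(1/\eta)$ have total volume at most $\eta$.

**Step 4: stalls are rare.** Fix a set $\Delta$ and consider the boxes whose runs stall on it. For each of them, $w_B(\Delta)>1$. Also $T_B\cap\Delta=\emptyset$, because $h_1$ and $h_2$ agree with $\hat h$ on $T_B$.

By (1), each such box meets the face $F=\{u:u_x=0\text{ for all }x\in\Delta\}$, and
$$\operatorname{vol}(B)=\eta^{w_B(\Delta)}\operatorname{vol}_F(B\cap F)\le\eta\operatorname{vol}_F(B\cap F).$$
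Here $\operatorname{vol}_F$ is volume in the remaining coordinates, with an empty product equal to $1$. The sets $B\cap F$ are disjoint and $\operatorname{vol}_F(F)=1$. So these boxes have total volume at most $\eta$.

**Step 5: adding up.** Since $\hat h$ is fixed, line 8 can produce at most $\binom{|\mathcal H|}{2}$ different sets $\Delta$. Since $\mathrm{Cost}(\mathcal H)\ge1$, we have $|\mathcal H|\ge2$. By Steps 3 and 4, the probability that the loop stalls or exits with too large a set is at most
$$\left(1+\binom{|\mathcal H|}{2}\right)\eta\le\frac{|\mathcal H|^2}{2}\,\eta=\frac{\delta}{2M}.\qquad ∎$$
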